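# Why Does Linear Invariant Risk Minimization Fail on Two Bits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamath et al. (2021) showed that the linear form of Invariant Risk Minimization (IRM) can miss the invariant predictor on a problem with two input bits, however many environments it sees, and can then extrapolate worse than ERM. Their argument combines a fifteen-case table, a calculation restricted to odd predictors, and numerical optimization. We give a short proof from one identity for the residual of a predictor. The identity replaces the table and, for square loss, turns linear IRM over *all* predictors into maximizing a linear function between two parabolas. We also obtain the exact range in which the failure occurs, and correct one range stated in the original paper.

## 1 INTRODUCTION

A classifier can be accurate for the wrong reason. Suppose that a hospital sends its sickest patients to a particular scanner. A model trained on its images may learn to recognize the scanner, and will be misled at a hospital with different habits. Can data from several hospitals tell us which signal to trust?

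*Invariant Risk Minimization* ($\mathsf{IRM}$; Arjovsky et al., 2019) looks for a representation on which a single predictor is optimal in every environment. The tractable variant $\mathsf{IRM}_{\mathcal S}$, and its penalized form $\mathsf{IRMv1}$, ask for optimality only among linear predictors. The main result of Kamath et al. (2021, Section 3) is that this relaxation can change the answer. On a two-bit problem that $\mathsf{IRM}$ solves, $\mathsf{IRM}_{\mathcal S}$ can rely on the spurious bit even more than $\mathsf{ERM}$ does.

Their argument has three separate parts. The invariant predictors are found by tabulating a conditional mean on every nonempty set of inputs. The *odd* predictors allowed by the relaxation are found by a calculation due to Léon Bottou. That the optimum is one of these odd predictors is observed numerically.

**Our Contributions.** In Section 3, we obtain all three parts from one identity. The complete proof (Appendices A, B.1 and B.2) needs no table, no symmetry assumption on the predictor, and no numerical optimization. We also prove the logistic-loss example, which was originally computed numerically.

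In Section 4, we read off when the failure occurs. It is more widespread than the odd solutions suggest, because the optimum is not always odd.

## 2 INVARIANT RISK MINIMIZATION

An environment $e$ is a distribution $\mathcal D_e$ with full support on $\mathcal X\times\{-1,1\}$, where $\mathcal X$ is finite. A predictor $f:\mathcal X\to\mathbb R$ has loss $\mathcal L_e(f)=\mathbb E_{\mathcal D_e}\,\ell(f(X),Y)$. We consider two losses, each with a function $\sigma$ that converts a prediction to a mean:

$$
\ell_{\rm sq}(z,y)=\tfrac12(z-y)^2,\quad \sigma(z)=z;\qquad\quad
\ell_{\log}(z,y)=\log(1+e^{-zy}),\quad \sigma(z)=\tanh(z/2).
$$

In both cases $\partial_z\ell(z,y)$ is a fixed positive multiple of $\sigma(z)-y$, and $\mathcal L_e$ is strictly convex and coercive.

### 2.1 Notions of Invariance

A predictor $f$ is *invariant* over $\mathcal E$, written $f\in\mathcal I(\mathcal E)$, if it factors as $w\circ\varphi$, where $w$ minimizes $\mathcal L_e(\overline w\circ\varphi)$ over all functions $\overline w$ for every $e\in\mathcal E$. The set $\mathcal I_{\mathcal S}(\mathcal E)$ is defined in the same way, with $\varphi$ taking values in $\mathbb R^d$ and $w,\overline w$ linear. The choice of $d\ge1$ does not matter, as the next lemma shows.

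Both notions are conditions on the *residual* of $f$,

$$
r_e(x):=\sum_y\mathcal D_e(x,y)\,\bigl(y-\sigma(f(x))\bigr).
$$

**Lemma 1.** *For either loss:*

- *$f\in\mathcal I(\mathcal E)$ if and only if $\sum_{x\in S}r_e(x)=0$ for every level set $S$ of $f$ and every $e\in\mathcal E$;*
- *$f\in\mathcal I_{\mathcal S}(\mathcal E)$ if and only if $\sum_x f(x)\,r_e(x)=0$ for every $e\in\mathcal E$.*

These first-order conditions are known (see Section 2.3). Appendix A gives the short proof.

### 2.2 Algorithms

Given training environments $\mathcal E_{\rm tr}$, the algorithms $\mathsf{ERM}$, $\mathsf{IRM}$ and $\mathsf{IRM}_{\mathcal S}$ minimize the average training loss over all predictors, over $\mathcal I(\mathcal E_{\rm tr})$, and over $\mathcal I_{\mathcal S}(\mathcal E_{\rm tr})$, respectively. If $\mathcal E_{\rm tr}$ is infinite, the average may be taken under any probability measure on it. An algorithm *returns* $f$ if $f$ is its unique minimizer. For finite $\mathcal E_{\rm tr}$, $\mathsf{IRMv1}$ minimizes

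$$
\sum_{e\in\mathcal E_{\rm tr}}\Bigl(\mathcal L_e(f)+\lambda\,\bigl|\nabla_{w|w=1}\mathcal L_e(w\cdot f)\bigr|^2\Bigr).
$$

### 2.3 Related Work

The second condition in Lemma 1 is the gradient constraint of Arjovsky et al. (2019). The first is the multi-domain calibration of Wald et al. (2021), who note that it is preserved under linear combinations of environments. Huh and Baidya (2022) derive both conditions in essentially the form above. Kamath et al. (2021) use the fact that the gradient constraint is affine in the environment to show that two environments determine $\mathcal I_{\mathcal S}$, and we keep that step.

The later treatments of the two-bit example that we know of also work with odd predictors (Wald et al., 2021; Chen et al., 2023; Jin et al., 2024). Chen et al. quote the classification of $\mathcal I$ from the original proof.

Our argument combines environments with negative weights, an idea central to risk extrapolation (Krueger et al., 2021), which Chen et al. trace to a talk by Bottou. Its outcome is an instance of hidden convexity in quadratic programming (see e.g. Ben-Tal and Teboulle, 1996), though we need no result from that theory.

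## 3 TWO-BIT ENVIRONMENTS

In the environment $(\alpha,\beta)\in(0,1)^2$, the label $Y$ is a uniform sign. The inputs $X_1,X_2$ are copies of $Y$, flipped independently with probabilities $\alpha$ and $\beta$. Let $\mathcal E_\alpha=\{(\alpha,\beta):0<\beta<1\}$. We put $a=1-2\alpha$ and index environments by $b=1-2\beta$, so that

$$
\mathcal D_b(x,y)=\tfrac18(1+ax_1y)(1+bx_2y).
$$

This is affine in $b$. The average training loss is therefore $\mathcal L_{\bar b}$, where $\bar b=1-2\bar\beta$ is the training mean. Writing $m=\sigma(f(x))$ and summing over $y$ gives the identity we need:

$$
4\,r_b(x)=(ax_1-m)+b\,x_2(1-ax_1m).\tag{Residual}
$$

Let $f_{\mathsf{IRM}}(x):=\sigma^{-1}(a)\,x_1$. Negating $x_1$ exchanges $\alpha$ with $1-\alpha$, so results stated for $\alpha<\frac12$ transfer to $\alpha>\frac12$.

**Theorem 2.** *Let $\alpha\in(0,1)$, and let $\mathcal E_{\rm tr}\subseteq\mathcal E_\alpha$ contain at least two environments.*

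*(i) For either loss,*

$$
\mathcal I_{\mathcal S}(\mathcal E_{\rm tr})=\mathcal I_{\mathcal S}(\mathcal E_\alpha)\qquad\text{and}\qquad\mathcal I(\mathcal E_{\rm tr})=\mathcal I(\mathcal E_\alpha)=\{0,f_{\mathsf{IRM}}\},
$$

*and $\mathsf{IRM}$ returns $f_{\mathsf{IRM}}$. Any minimizer of $\mathsf{IRM}_{\mathcal S}$ other than $f_{\mathsf{IRM}}$ has larger loss than $f_{\mathsf{IRM}}$ whenever $b\bar b\le0$.*

*Now take the square loss and $\alpha<\frac12$.*

*(ii) The odd predictors in $\mathcal I_{\mathcal S}(\mathcal E_\alpha)$, meaning those with $f(-x)=-f(x)$, are $0$, $f_{\mathsf{IRM}}$ and, if $a^2>\frac12$,*

$$
f_\pm(x)=\frac{x_1\pm\delta x_2}{2a},\qquad\delta:=\sqrt{2a^2-1}.
$$

*The losses are $\mathcal L_b(f_{\mathsf{IRM}})=\frac{1-a^2}2$ and $\mathcal L_b(f_\pm)=\frac14\mp\frac{b\delta}{4a}$.*

*(iii) $\mathsf{IRM}_{\mathcal S}$ returns $f_{\mathsf{IRM}}$ if and only if $|\bar b|\le|2a-1/a|$. It returns $f_\pm$ if and only if*

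$$
a^2>\tfrac12,\qquad\pm\bar b>0\qquad\text{and}\qquad\left|\frac a{|\bar b|}-\frac{1-a^2}{\delta}\right|\le1.
$$

*In the remaining cases no minimizer is odd, so none is invariant.*

Part (i) contains Proposition 5 of Kamath et al., and the formula for $f_\pm$ is Bottou's. Part (iii) replaces their numerical step.

The proof is in Appendix B. Its idea is that a constraint holding at two values of $b$ holds at every *real* $b$, even where $\mathcal D_b$ is a signed measure. At $b=\pm1/a$, the marginal of $X$ sits on just two opposite points. There the even part of $f$ enters the constraint as a single square, which acts as a slack variable.

**A failure mode of $\mathsf{IRM}_{\mathcal S}$ and $\mathsf{IRMv1}$.** The central example of Kamath et al. follows by substitution.

**Corollary 3.** *For the square loss and $\mathcal E_{\rm tr}=\{(0.1,0.2),(0.1,0.25)\}$, $\mathsf{IRM}_{\mathcal S}$ returns $(5x_1+\sqrt7x_2)/8$. The losses on the test environment $(0.1,0.9)$ are as follows.*

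| $\mathsf{IRM}$ | $\mathsf{ERM}$ | $\mathsf{IRM}_{\mathcal S}$ |
|:-:|:-:|:-:|
| $0.18$ | $0.303\ldots$ | $\frac14+\frac{\sqrt7}{20}=0.382\ldots$ |

*For all sufficiently large $\lambda$, every minimizer of $\mathsf{IRMv1}$ also has larger test loss than $\mathsf{ERM}$.*

(The original table lists $0.28$ for $\mathsf{ERM}$. The ordering is unaffected.)

**Logistic loss.** The solutions that Kamath et al. found numerically also have a simple form (proof in Appendix B.3).

**Proposition 4.** *Take the logistic loss, $\alpha<\frac12$, and $\mathcal E_{\rm tr}$ as in Theorem 2. Let $\tau=\sigma^{-1}(a)=\log\frac{1-\alpha}\alpha$.*

*(i) The odd predictors in $\mathcal I_{\mathcal S}(\mathcal E_\alpha)$ are $0$, $f_{\mathsf{IRM}}$ and, if $a\tau>2$, the pair $f_\pm=\tau x_1\pm\rho x_2$. Here $\rho$ is the positive solution of $\rho=a\tau\,\sigma(\rho)$. The condition $a\tau>2$ holds for all $\alpha\le0.077$.*

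*(ii) If $\alpha=0.05$ and $\bar\beta\le0.25$, then $f_+$ has strictly the smallest training loss of these four. Hence no minimizer of $\mathsf{IRM}_{\mathcal S}$ is invariant.*

*(iii) On $\mathcal E_{\rm tr}=\{(0.05,0.1),(0.05,0.2)\}$, $\mathsf{IRM}_{\mathcal S}$ returns $f_+$, which has larger loss than $\mathsf{ERM}$ for every $\beta\ge0.15$.*

## 4 WHEN DOES THE RELAXATION FAIL?

For the square loss and $\alpha<\frac12$, Theorem 2(iii) says that some training set makes $\mathsf{IRM}_{\mathcal S}$ fail exactly when $|2a-1/a|<1$, that is, when

$$
\alpha<\tfrac14.
$$

The odd solutions $f_\pm$ reveal only the range $\alpha<0.1464\ldots$. The value $\alpha=0.25$, used in the Colored-MNIST experiment of Arjovsky et al. (2019), lies exactly on the boundary.

For $\alpha=0.1$, the theorem gives the following picture, which is mirrored for $\bar\beta>0.5$.

| Training mean | Minimizers of $\mathsf{IRM}_{\mathcal S}$ |
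|:--|:--|
| $\bar\beta\le0.2619\ldots$ | $f_+$ |
| $0.2619\ldots<\bar\beta<0.325$ | neither odd nor invariant |
| $0.325\le\bar\beta\le0.5$ | $f_{\mathsf{IRM}}$ |

Kamath et al. state that $f_+$ is chosen whenever all training environments have $\beta<0.28$. Among odd predictors this is correct: by part (ii), $f_+$ is the best of the four when $\bar b>a\delta$, or $\bar\beta<0.2883\ldots$. Among all predictors the cutoff must be lowered to $0.2619\ldots$. Their conclusion that $\mathsf{IRM}_{\mathcal S}$ misses the invariant predictor holds on their whole range, and up to $0.325$.

## 5 DISCUSSION

The gap between $\mathsf{IRM}$ and its relaxation is visible in (Residual). Invariance imposes two equations on each level set, which leaves no way to use the spurious bit. The relaxation imposes two equations in total on four unknowns. For square loss, the freedom that remains is a convex region in the plane, and the training loss selects a point of its boundary.

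For logistic loss, we identify the unrestricted optimum on the original training set. On the wider range $\bar\beta\le0.25$, we prove that the optimum is not invariant and identify the best odd solution, but we do not determine the optimum itself. We have not revisited the separate results in Sections 4–6 of Kamath et al.

## A More details on Section 2

*Proof of Lemma 1.* The derivative of $\mathcal L_e$ with respect to $f(x)$ is a fixed negative multiple of $r_e(x)$. By convexity, $w$ is optimal exactly when it is stationary.

For unrestricted $w$, stationarity says that $r_e$ sums to zero on each fiber of $\varphi$. Each level set of $f=w\circ\varphi$ is a union of fibers, so the first condition follows. For the converse, take $\varphi=f$ and let $w$ be the identity.

For linear $w$, stationarity says that $\sum_x\varphi(x)r_e(x)=0$. Applying $w$ gives the second condition. For the converse, take $\varphi=(f,0,\dots,0)$ and let $w$ be the first coordinate. ∎

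## B More details on Two-Bit Environments (from Section 3)

### B.1 Invariant predictors

*Proof of Theorem 2(i).* The conditions of Lemma 1 are affine in $b$, so if they hold at two values they hold for all $b\in\mathbb R$. This proves both $\mathcal I_{\mathcal S}(\mathcal E_{\rm tr})=\mathcal I_{\mathcal S}(\mathcal E_\alpha)$ and $\mathcal I(\mathcal E_{\rm tr})=\mathcal I(\mathcal E_\alpha)$.

By (Residual), $f$ is invariant exactly when each nonempty level set $S=\{x:\sigma(f(x))=m\}$ satisfies

$$
\sum_{x\in S}(ax_1-m)=0\qquad\text{and}\qquad\sum_{x\in S}x_2(1-amx_1)=0.\tag{1}
$$

These equations hold for $0$ and $f_{\mathsf{IRM}}$. Conversely, suppose that $f$ is invariant and has a level set with $m\ne0$. The first equation gives $0<|m|\le|a|<1$. The numbers $1\pm am$ are then positive and distinct, so their four subset sums are distinct. The second equation therefore forces the rows $x_2=1$ and $x_2=-1$ of $S$ to contain the same values of $x_1$.

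Since $m\neq0$, the first equation now gives $S=\{x_1=t\}$ and $m=at$ for a sign $t$. The same equation prevents $\{x_1=-t\}$ from being the zero level set. That set thus contains a nonzero level set, and by what we just proved it equals that level set, with value $-at$. Hence $f=f_{\mathsf{IRM}}$.

At $b=0$ the residual of $f_{\mathsf{IRM}}$ vanishes, so $f_{\mathsf{IRM}}$ uniquely minimizes $\mathcal L_0$. Neither its loss nor that of $0$ depends on $b$, so $\mathsf{IRM}$ returns it. Finally, $f_{\mathsf{IRM}}\in\mathcal I_{\mathcal S}$ by Lemma 1. If $f\ne f_{\mathsf{IRM}}$ minimizes $\mathsf{IRM}_{\mathcal S}$, then the affine function $b\mapsto\mathcal L_b(f)-\mathcal L_b(f_{\mathsf{IRM}})$ is positive at $0$ and nonpositive at $\bar b$. It is therefore positive whenever $b\bar b\le0$. ∎

### B.2 Case of square loss

We use the Karush–Kuhn–Tucker conditions in the following form.

**Fact 5** (Boyd and Vandenberghe, 2004, Section 5.5.3). *Let $Q_+,Q_-$ be differentiable convex functions on $\mathbb R^2$ that are both negative at some point. A point where both vanish maximizes $\langle c,\cdot\rangle$ on $\{Q_+\le0,\ Q_-\le0\}$ if and only if $c$ is a nonnegative combination of $\nabla Q_+$ and $\nabla Q_-$ there.*

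*Proof of Theorem 2(ii) and (iii).* Write an arbitrary predictor as $f=w_0+w_1x_1+w_2x_2+w_3x_1x_2$. By Lemma 1 and (Residual), $f\in\mathcal I_{\mathcal S}$ if and only if

$$
\tfrac14\sum_x(1+abx_1x_2)f(x)^2=aw_1+bw_2\tag{2}
$$

for two, and hence all, real $b$. For $|b|<1$ the two sides are $\mathbb E[f(X)^2]$ and $\mathbb E[Yf(X)]$, so on $\mathcal I_{\mathcal S}$ the loss is linear:

$$
\mathcal L_b(f)=\tfrac12(1-aw_1-bw_2).\tag{3}
$$

Choosing $b=\pm1/a$ in (2) gives

$$
Q_\pm(w_1,w_2):=(w_1\pm w_2)^2-aw_1\mp w_2/a=-(w_0\pm w_3)^2.\tag{4}
$$

The two right-hand sides are arbitrary nonpositive numbers. Thus **$\mathsf{IRM}_{\mathcal S}$ maximizes $aw_1+\bar bw_2$ over the convex set $\{Q_+\le0,\ Q_-\le0\}$.** Since $a^2\ne1$, the curves $Q_\pm=0$ are parabolas. The boundary of the set therefore contains no segment, and the maximizer is unique.

The predictor is odd when $w_0=w_3=0$, that is, when $Q_+=Q_-=0$. Adding and subtracting these equations gives $w_1^2+w_2^2=aw_1$ and $w_2(2aw_1-1)=0$. The solutions are $(0,0)$, $(a,0)$ and, if $a^2>\frac12$, the pair $\frac1{2a}(1,\pm\delta)$. With (3), this proves (ii).

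Both $Q_\pm$ are negative at $(a/2,0)$, so Fact 5 applies with $c=(a,\bar b)$. We have

$$
\nabla Q_\pm(a,0)=\bigl(a,\ \pm(2a-1/a)\bigr),\qquad
\nabla Q_\pm\bigl(\tfrac1{2a},\tfrac\delta{2a}\bigr)=\tfrac1a\bigl(1-a^2\pm\delta,\ \delta\bigr).
$$

Membership of $(a,\bar b)$ in the cones spanned by these pairs is exactly the condition in (iii) for $f_{\mathsf{IRM}}$ and for $f_+$, respectively. Negating $x_2$ gives the condition for $f_-$. The last odd solution, $(0,0)$, always loses to $(a,0)$. This proves (iii). ∎

*Proof of Corollary 3.* Here $a=0.8$, $\bar b=0.55$ and $\delta=\sqrt7/5$. Since $\bigl|\frac{16}{11}-\frac9{5\sqrt7}\bigr|<1$, $\mathsf{IRM}_{\mathcal S}$ returns $f_+$. Theorem 2(ii) at $b=-0.8$ gives the first and third entries of the table.

$\mathsf{ERM}$ solves $r_{\bar b}=0$, so

$$
\sigma(f_{\mathsf{ERM}}(x))=\frac{ax_1+\bar bx_2}{1+a\bar bx_1x_2}.\tag{5}
$$

This odd predictor equals $\frac{15}{16}$ at $(1,1)$ and $\frac{25}{56}$ at $(1,-1)$. Its test loss is

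$$
\tfrac12\left[0.09\left(\tfrac1{16}\right)^2+0.09\left(\tfrac{31}{16}\right)^2+0.81\left(\tfrac{31}{56}\right)^2+0.01\left(\tfrac{81}{56}\right)^2\right]=0.303\ldots.
$$

A minimizer of $\mathsf{IRMv1}$ has objective at most that of $f_+$, which pays no penalty. These minimizers are therefore bounded, and their constraint violations tend to zero as $\lambda\to\infty$. Every limit point minimizes $\mathsf{IRM}_{\mathcal S}$. So they converge to $f_+$, and their test losses converge to $0.382\ldots$. ∎

### B.3 Case of logistic loss

*Proof of Proposition 4.* **Part (i).** Let $f=w_1x_1+w_2x_2$, and put $u=w_1+w_2$ and $v=w_1-w_2$. In terms of the margin $M=Yf(X)$, the gradient constraint is

$$
\mathbb E\bigl[e^{-M/2}h(M)\bigr]=0,\qquad h(z):=z/\cosh(z/2).
$$

We impose it at $b=\pm1$. At $b=1$, the margin is $u$ with probability $1-\alpha$ and $-v$ otherwise. At $b=-1$, the roles of $u$ and $v$ are exchanged. The constraints become

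$$
e^\tau h(u)=e^{w_1}h(v),\qquad e^\tau h(v)=e^{w_1}h(u).
$$

They hold exactly when $f=0$, or when $w_1=\tau$ and $h(u)=h(v)$. By the addition formula for $\cosh$, the last equation is $w_2=a\tau\,\sigma(w_2)$. The function $\sigma$ is odd, bounded, and strictly concave on $(0,\infty)$, with $\sigma'(0)=\frac12$. So nonzero solutions exist exactly when $a\tau>2$, and they form one pair $\pm\rho$. For $\alpha\le0.077$ we have $a\tau>0.846\cdot2.4>2$.

**Part (ii).** Now $a=0.9$ and $a\tau=0.9\log19\in(2.64,2.66)$. Since $\sigma(\log7)=\frac34$ and $\sigma(\log8)=\frac79$, the function $a\tau\sigma(z)-z$ is positive at $\log 7$ and negative at $\log 8$. Hence

$$
\log7<\rho<\log8,\qquad \tfrac34<q:=\sigma(\rho)<\tfrac79.\tag{6}
$$

At $b=\frac12$, the predictor $\tau x_1+(\log8)x_2$ has loss

$$
\tfrac1{80}\left(57\log\tfrac{153}{152}+19\log\tfrac{27}{19}+3\log\tfrac{27}8+\log153\right)<0.197,
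$$

while $f_{\mathsf{IRM}}$ has loss $\log20-0.95\log19>0.198$. By (6) and convexity, $f_+$ beats $f_{\mathsf{IRM}}$ at $b=\frac12$. It loses at $b=0$, so $\mathcal L_b(f_+)$ is strictly decreasing in $b$. Since $\mathcal L_b(f_-)=\mathcal L_{-b}(f_+)$, the claim follows for every $\bar b\ge\frac12$.

**Part (iii).** Here $\bar b=0.7$. We exhibit a Lagrange multiplier. Set

$$
\kappa:=\frac{q-\bar b}{1-a\tau(1-q^2)/2},\qquad B:=\bar b+\kappa.
$$

By (6), the numerator lies in $(0,\frac7{90})$ and the denominator exceeds $\frac5{12}$. So $0<\kappa<\frac15$ and $B<1$. Consider

$$
F(f):=8\mathcal L_{\bar b}(f)-\kappa\sum_x f(x)\,x_2\bigl(1-ax_1\sigma(f(x))\bigr).
$$

By (Residual), the sum is the coefficient of $b$ in $4\sum_xf(x)r_b(x)$, so it vanishes on $\mathcal I_{\mathcal S}$. It suffices to show that $f_+$ uniquely minimizes $F$ over all predictors.

The function $F$ has one term for each value $z=f(x)$. By the symmetry $(x,z)\mapsto(-x,-z)$, we may take $x=(1,s)$ with $s=\pm1$. That term has derivative $\psi_s(z)-(a+sB)$, where

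$$
\psi_s(z):=(1+saB)\,\sigma(z)+s\kappa a\,z\sigma'(z).
$$

At $z=f_+(1,s)=\tau(1+saq)$ we have $\sigma(z)=\frac{a+sq}{1+saq}$. Using $\sigma'=(1-\sigma^2)/2$, the derivative there equals

$$
\frac{s(1-a^2)}{1+saq}\left(q-B+\frac{\kappa a\tau(1-q^2)}2\right)=0.
$$

It remains to see that the derivative is negative before this zero and positive after it. Since $\sigma''=-\sigma\sigma'$,

$$
\psi_s'(z)=\sigma'(z)\bigl[1+sa(\bar b+2\kappa)-s\kappa a\,z\sigma(z)\bigr].
$$

For $s=-1$ this is positive, because $a(\bar b+2\kappa)<0.99$ and $z\sigma(z)\ge0$. For $s=1$, the function $\psi_1$ is nonpositive on $z\le0$. On $z>0$ it first increases and then decreases to the limit $1+aB$, which exceeds $a+B>0$. In both cases $\psi_s$ meets the level $a+sB$ exactly once, crossing from below. Hence $\mathsf{IRM}_{\mathcal S}$ returns $f_+$.

Finally, (5) and the addition formula for $\tanh$ show that $\mathcal L_b$ is minimized by $\tau x_1+\sigma^{-1}(b)x_2$. For $b\le\bar b$ we have $\sigma^{-1}(b)\le\sigma^{-1}(\bar b)<\rho$. Strict convexity in the coefficient of $x_2$ then gives $\mathcal L_b(f_{\mathsf{ERM}})<\mathcal L_b(f_+)$. ∎
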